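\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Light, rough and strong Weibull tempering]{Likelihood estimation of Pareto-type tails under light, rough and strong Weibull tempering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Weibull tempered Pareto-type distribution describes a power law that gives way to a faster decay at the largest values. Albrecher, Araujo-Acuna and Beirlant obtained the asymptotic normality of its pseudo maximum likelihood estimator for a deterministic threshold proportional to the tempering scale, taking consistency as given. We prove consistency and asymptotic normality whether the ratio of threshold and tempering scale tends to zero, to a constant or to infinity, and the threshold may be an order statistic. The last case covers samples from one fixed tempered distribution. In the first case the rates change when the Pareto index $\alpha$ is twice the Weibull shape. The results hold as soon as an explicit effective sample size tends to infinity, and this condition is necessary. Under light tempering the global maximizer needs an extra factor $\log\log\log k$, where $k$ is the number of exceedances. Below that order the estimated shape converges to $\alpha/2$, whatever its true value.
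\end{abstract}

\maketitle

\section{Introduction}

Insurance claims and earthquake sizes often follow a power law over a wide range and then fall off more quickly. Kagan and Schoenberg \cite{KS} and Meerschaert et al.\ \cite{MRS} estimated strict Pareto laws multiplied by an exponential factor, and Raschke \cite{Ra} used a Weibull factor. Albrecher et al.\ \cite{AAB} introduced the semiparametric model
\begin{equation}\label{model}
\overline F(x)=\Prob(X>x)=x^{-\alpha}\ell(x)e^{-(\beta x)^\tau},\qquad \alpha,\beta,\tau>0,
\end{equation}
with $\ell$ slowly varying, and fitted it to the peaks over a threshold $t$ (POT). Their Theorem 2.1 gives the asymptotic normality of the pseudo maximum likelihood estimator when $t$ is deterministic and $\beta t\to\beta_\infty\in(0,\infty)$. We are not aware of a stronger limit theorem for this model.

That theorem leaves three questions open. First, the model is most natural when a long Pareto stretch precedes the bend, which means $\beta t\to0$. In \cite{AAB} this case is regarded as practically indistinguishable from the absence of tempering. Second, a fixed distribution \eqref{model} has $\beta t\to\infty$ and is not covered. Third, the proof uses consistency without establishing it. This is a real issue, since the likelihood is unbounded for every sample.

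In this paper we settle these questions. For each behaviour of $\beta t$ we identify an effective sample size $m$. We obtain the joint limit law of the three estimators, with its bias, when $m\to\infty$, and we show that consistent estimation from the POT values is impossible when $m$ is bounded. When $\beta t\to0$, local and global maximizers of the likelihood can behave differently, and we find the order of $m$ at which this happens.

The distinction between rough and light regimes goes back to the work of Beirlant et al.\ \cite{BFG} on truncated tails, where the tail index estimator has the limit law of the Hill estimator under light truncation. Under light tempering we find that law for $\alpha\le2\tau$ and a different one for $\alpha>2\tau$. Chakrabarty and Samorodnitsky \cite{CS} classified truncated heavy tails by the expected number of observations that reach the truncation level. For $\alpha<2\tau$ our $m$ is the analogous quantity. On the logarithmic scale the fitted law is the Gompertz--Makeham law, for which Patricio \cite{Pa} studies tests of a vanishing constant term from death counts. Our proofs use the hazard rate form of the score of Efron and Johnstone \cite{EJ}. The failure of the global maximizer is caused by many weakly correlated scores, a mechanism that Hartigan \cite{Ha} found in normal mixtures.

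Section \ref{sec2} describes the regimes and the estimator and states the results. Section \ref{sec3} works out the rates for tempered Burr and Fr\'echet distributions, and Section \ref{sec4} lists what remains open. All proofs are in the Appendix.

\section{Tempering regimes and estimation}\label{sec2}

Let $X_1,\dots,X_n$ be independent with survival function \eqref{model}. Here $\alpha$, $\tau$ and $\ell$ are fixed, while $\beta$ may depend on $n$. Let $t=t_n\to\infty$ be such that $k=n\overline F(t)\to\infty$. The threshold $U$ is either $t$ or, for integer $k$, the order statistic $X_{n-k,n}$. Set
\[
\lambda=(\beta t)^\tau,\qquad \lambda_U=(\beta U)^\tau,\qquad L=-\log(\beta t).
\]
We distinguish three regimes, each with its \emph{effective sample size} $m$:
\begin{itemize}
\item[a)] \textbf{(rough tempering)} $\lambda\to\lambda_\infty\in(0,\infty)$, and $m=k$;
\item[b)] \textbf{(light tempering)} $\lambda\to0$, and
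\[
m=\begin{cases}k\lambda^2&\text{if }\alpha>2\tau,\\ k\lambda^2L&\text{if }\alpha=2\tau,\\ k\lambda^{\alpha/\tau}&\text{if }\alpha<2\tau;\end{cases}
\]
\item[c)] \textbf{(strong tempering)} $\lambda\to\infty$, and $m=k\lambda^{-6}$.
\end{itemize}
Every sequence $\lambda$ has a subsequence in one of these regimes.

Let $Z_1,Z_2,\dots$ be the values $\log(X_i/U)$ with $X_i>U$. Up to a term free of the parameters, the pseudo log-likelihood of \cite{AAB} is
\[
\log\mathcal L(\alpha,\lambda,\tau)=\sum_i\Big\{\log\big(\alpha+\lambda\tau e^{\tau Z_i}\big)-\alpha Z_i-\lambda\big(e^{\tau Z_i}-1\big)\Big\}.
\]
Since $\log\mathcal L(1,e^{-s\max_iZ_i},s)\ge\log s-\sum_i(Z_i+1)$ for all $s>0$, there is no unrestricted maximum. We therefore fix a compact interval $T\subset(0,\infty)$ that has the true $\tau$ in its interior. We let $(\hat\alpha,\hat\lambda,\hat\tau)$ be any measurable maximizer of $\mathcal L$ over $[0,\infty)^2\times T$, and set $\hat\beta=\hat\lambda^{1/\hat\tau}/U$. A maximizer exists whenever there is an exceedance, because $\mathcal L$ is then continuous and vanishes at infinity on this set.

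The conditions on $\ell$ are expressed through $A(x)=x\ell'(x)/\ell(x)$.
\begin{itemize}
\item[$(\mathcal A)$] $A$ is defined and continuous for large $x$, $A(x)\to0$, and there is $\rho\le0$ such that $A(xy)/A(x)\to y^\rho$ as $x\to\infty$ for every $y>0$.
\item[$(\mathcal A')$] $B(y)=A(e^y)$ is twice continuously differentiable for large $y$, with $B'/B\to\rho$ and $B''/B\to\rho^2$.
\end{itemize}
Both conditions are taken to hold if $\ell$ is ultimately constant. In \cite{AAB} the relation $\ell(ty)/\ell(t)=1+Dt^\rho(y^\rho-1)/\rho$, with $\rho<0$, is used as an identity and differentiated in $y$. This corresponds to $A(t)=Dt^\rho$.

\begin{theorem}\label{main}
Assume $(\mathcal A)$ and $m\to\infty$. If the tempering is light and $\alpha/2\in T$, assume also
\begin{equation}\label{lll}
m/\log\log\log k\to\infty .
\end{equation}
Then the following statements hold for both choices of $U$.

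\smallskip\noindent
{\rm a)} Under rough tempering, if $\sqrt kA(t)\to\nu\in\R$, then
\[
\sqrt k\,(\hat\alpha-\alpha,\ \hat\lambda-\lambda_U,\ \hat\tau-\tau)^\top\to_d\mathcal N_3(\nu\,{\bf I}^{-1}{\bf b},\,{\bf I}^{-1}),
\]
where ${\bf I}=\int_0^\infty\phi\phi^\top\kappa_\infty\,dz$ and ${\bf b}=-\int_0^\infty e^{\rho z}\phi\,\kappa_\infty\,dz$, with
\[
\phi(z)=\big(1,\ \tau e^{\tau z},\ \lambda_\infty(1+\tau z)e^{\tau z}\big)^\top,\qquad
\kappa_\infty(z)=\frac{e^{-\alpha z-\lambda_\infty(e^{\tau z}-1)}}{\alpha+\lambda_\infty\tau e^{\tau z}}.
\]

\smallskip\noindent
{\rm b)} Under light tempering, let $\sqrt kA(t)\to\nu\in\R$. If $\alpha>2\tau$, then
\[
\big(\sqrt k(\hat\alpha-\alpha),\ \sqrt m\log(\hat\lambda/\lambda_U),\ \sqrt m(\hat\tau-\tau)\big)^\top\to_d\mathcal N_3(\nu\,{\bf I}_0^{-1}{\bf b}_0,\,{\bf I}_0^{-1}),
\]
where, with $\phi_0(z)=(1,\tau e^{\tau z},(1+\tau z)e^{\tau z})^\top$,
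\[
{\bf I}_0=\frac1\alpha\int_0^\infty\phi_0\phi_0^\top e^{-\alpha z}dz,\qquad
{\bf b}_0=-\frac1\alpha\int_0^\infty\phi_0\,e^{(\rho-\alpha)z}dz.
\]
If $\alpha\le2\tau$, then $\sqrt k(\hat\alpha-\alpha)\to_d\mathcal N\big(-\nu\alpha/(\alpha-\rho),\,\alpha^2\big)$. Jointly with this, and with an independent limit,
\begin{align*}
\sqrt m\,\big(\log(\hat\lambda/\lambda_U),\ L(\hat\tau-\tau)\big)^\top&\to_d\mathcal N_2(0,{\bf I}_1^{-1})&&\text{if }\alpha=2\tau,\\
\sqrt m\,\big(\tau\log(\hat\beta/\beta),\ \hat\tau-\tau\big)^\top&\to_d\mathcal N_2(0,{\bf I}_2^{-1})&&\text{if }\alpha<2\tau,
\end{align*}
where
\[
{\bf I}_1=\frac\tau2\begin{pmatrix}1&1/2\\1/2&1/3\end{pmatrix},\qquad
{\bf I}_2=\int_{-\infty}^\infty\binom{\tau}{1+\tau y}\binom{\tau}{1+\tau y}^{\!\top}\frac{e^{(2\tau-\alpha)y-e^{\tau y}}}{\alpha+\tau e^{\tau y}}\,dy.
\]

\smallskip\noindent
{\rm c)} Under strong tempering, if $(\mathcal A')$ holds and $\sqrt mA(t)\to\nu\in\R$, then
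\[
\sqrt m\begin{pmatrix}\hat\alpha-\alpha\\ \hat\lambda-\lambda_U\\ \lambda(\hat\tau-\tau)\end{pmatrix}\to_d
\zeta\begin{pmatrix}\tau\\-2\\ \tau\end{pmatrix}+\nu\begin{pmatrix}-(1-r)^2\\ r(2r-3)/\tau\\ r(1-r)\end{pmatrix},
\]
where $r=\rho/\tau$ and $\zeta$ is standard normal.

\smallskip\noindent
Without \eqref{lll}, statement {\rm b)} still holds for a sequence of local maximizers of $\mathcal L$, which exist with probability tending to one.
\end{theorem}

By \eqref{iso} below, ${\bf I}$ and ${\bf b}$ are the matrix and the vector of \cite[Theorem 2.1]{AAB}. That result is thus part a) with $U=t$ and $A(t)=Dt^\rho$. Its centering at $\lambda_\infty$ requires in addition that $\sqrt k(\lambda-\lambda_\infty)\to0$.

Part b) shows that for $\alpha\le2\tau$ the two tempering parameters cost nothing in the estimation of $\alpha$: the limit is that of the reciprocal Hill estimator for untempered data. For $\alpha>2\tau$, inverting ${\bf I}_0$ gives the larger variance $\alpha^2(\alpha/\tau-1)^4$.

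Confidence regions can be formed without knowing the regime.

\begin{corollary}\label{wilks}
Under the general assumptions of Theorem \ref{main}, if $\sqrt kA(t)/(1+\lambda)\to0$, then in all three regimes
\[
2\big\{\log\mathcal L(\hat\alpha,\hat\lambda,\hat\tau)-\log\mathcal L(\alpha,\lambda_U,\tau)\big\}\to_d\chi^2_3 .
\]
\end{corollary}

The last result shows that $m\to\infty$ is necessary, and that $\log\log\log k$ in \eqref{lll} cannot in general be replaced by a sequence of smaller order.

\begin{theorem}\label{sharp}
{\rm a)} Suppose that we observe $k$ independent POT values with survival function $x^{-\alpha}e^{-\lambda(x^\tau-1)}$, $x>1$, and that $m$ is bounded. Under light tempering, no estimator of $\lambda$ is ratio-consistent under both $(\alpha,\lambda,\tau)$ and $(\alpha,2\lambda,\tau)$. Under strong tempering, there are $\lambda'\sim\lambda$ and $\tau'\to\tau$ such that no estimator of the Pareto index is consistent under both $(\alpha,\lambda,\tau)$ and $(\alpha+1,\lambda',\tau')$.

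\smallskip\noindent
{\rm b)} Assume $(\mathcal A)$, light tempering and $\sqrt kA(t)\to\nu\in\R$, and let $\alpha/2$ be an interior point of $T$. If $m=o(\log\log\log k)$, then $\hat\tau\to_p\alpha/2$.
\end{theorem}

\section{Examples}\label{sec3}

The Burr and Fr\'echet models used in \cite{AAB} have $\ell(x)=(1+x^{\xi\alpha})^{1/\xi}$ with $\rho=\xi\alpha<0$, and $\ell(x)=x^\alpha(1-e^{-x^{-\alpha}})$ with $\rho=-\alpha$. In both, $\ell\to1$ and $A$ is a power series in $x^\rho$ whose leading term is linear, so $(\mathcal A)$ and $(\mathcal A')$ hold. Let $\beta=n^{-p}$ with $p\ge0$, and set
\[
p_0=\frac1{\alpha+2|\rho|},\qquad p_1=p_0\Big(1+\frac{2|\rho|}{\min(\alpha,2\tau)}\Big).
\]
The assumptions $\beta t\to\beta_\infty>0$ and $\sqrt k\,t^\rho\to\nu>0$ of \cite{AAB} force $p=p_0$. Theorem \ref{main} covers all $0\le p<p_1$, as follows.

\begin{itemize}
\item[(a)] For $p_0<p<p_1$ take $t=n^{p_0}$. The tempering is light and $m$ grows at least as a power of $n$. Then $\hat\alpha$ converges at the rate $n^{|\rho|p_0}$, which is the optimal rate of Hall and Welsh \cite{HW} for untempered tails. A threshold proportional to $1/\beta$ gives only $\sqrt k\asymp n^{(1-\alpha p)/2}$, which is smaller by a power of $n$. If $\alpha>2\tau$, then $p_1>1/\alpha$. In that case all parameters can be estimated even when $1/\beta$ exceeds the sample maximum by a power of $n$.
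\item[(b)] For $0\le p<p_0$ choose $t$ such that $m=t^{2|\rho|}$. Then $\lambda\sim(1-p/p_0)\log n$, so the tempering is strong, and $\sqrt m\asymp n^{p|\rho|}(\log n)^{|\rho|/\tau}$. For a fixed distribution ($p=0$), the estimators $\hat\alpha$ and $\hat\tau$ converge at the rates $(\log n)^{|\rho|/\tau}$ and $(\log n)^{1+|\rho|/\tau}$.
\end{itemize}
For instance, $(\alpha,\rho,\tau)=(2,-2,1/2)$ gives $p_0=1/6$ and $p_1=5/6$.

\section{Conclusion}\label{sec4}

Likelihood fitting of Weibull tempered Pareto-type tails does not require the threshold to be proportional to the tempering scale. Its accuracy is governed by the effective sample size $m$, and the same likelihood ratio region is valid in all regimes. We have not determined the behaviour of the global maximizer when $m$ is exactly of order $\log\log\log k$. Data-driven choices of $k$ and limit laws for extreme quantile estimators also remain to be studied.

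\section{Appendix: Proofs of the results in Section 2}

\subsection{Reduction and notation}
The hazard rate of $\log X$ is at least $\alpha/2$ at large values, and $n\overline F(X_{n-k,n})/k\to_p1$. Hence $U/t\to_p1$. The number of exceedances divided by $k$ also tends to one in probability. Given $U$ and this number, the $Z_i$, taken in random order, are independent with hazard rate
\begin{equation}\label{truehaz}
\alpha+\lambda_U\tau e^{\tau z}-A(Ue^z),\qquad z\ge0.
\end{equation}
The assumptions and the norming factors are asymptotically unchanged when $t$ and $k$ are replaced by equivalent sequences. By conditioning and passing to almost surely convergent subsequences, we may therefore assume that $U=t$ and that there are exactly $k$ exceedances.

Until Section \ref{slow} we work in the \emph{exact model}, in which $Z,Z_1,\dots,Z_k$ are independent with hazard rate
\[
h(z)=\alpha+\mu e^{\tau z},\qquad\mu=\lambda\tau .
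\]
Under strong tempering we allow $(\alpha,\tau)$ in the exact model to depend on $n$, with a limit in the interior of $(0,\infty)\times T$. Positive constants $c,C$ do not depend on $n$, and inequalities are meant for large $n$. Put $\bar\tau=\max T$, $\omega=\sqrt{m/k}\le1$ and $H(z)=\int_0^zh$, so that $H(Z)$ is standard exponential. Further let
\[
\|g\|^2=\E g(Z)^2,\qquad \D g(z)=g(z)-\int_0^zgh,\qquad M(g)=\sum_{i=1}^k\D g(Z_i).
\]
For square integrable functions we have the identities \cite{EJ}
\begin{equation}\label{iso}
\E\,\D g(Z)=0,\qquad \E\,\D g_1(Z)\D g_2(Z)=\E\,g_1(Z)g_2(Z).
\end{equation}
The log-likelihood ratio of the hazard rate $(1+g)h$ against $h$ is
\begin{equation}\label{LR}
\Lambda(g)=M(g)-\sum_i\varphi(g(Z_i)),\qquad\varphi(y)=y-\log(1+y).
\end{equation}
For $y>-1$ we have $y^2/(2+2|y|)\le\varphi(y)\le y^2/(1+y)$. If $P$ and $Q$ are the laws of the sample under $h$ and $(1+g)h$, their Kullback--Leibler divergence thus satisfies
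\begin{equation}\label{KL}
\KL(P,Q)\le k\,\E\frac{g(Z)^2}{1+g(Z)}.
\end{equation}

A \emph{candidate} is a hazard rate $\tilde h(z)=a+be^{sz}$ with $a,b\ge0$, $a+b>0$ and $s\in T$. We identify it with $g=\tilde h/h-1$, and write $\hat g$ for the fitted candidate.

Let $j=j_n\to\infty$ with $j=o(k)$, to be specified later. Changing $j$ by a bounded factor, we take $\log(k/j)$ to be an integer. Define $z^*$ by $H(z^*)=\log(k/j)$, so that $j$ observations are expected above $z^*$. For any function $g$ put $g_*=g1_{[0,z^*]}$.

\subsection{A global bound for the likelihood ratio}
Let $\G$ be the set of functions $g=f/h$ such that $(\partial-s_1)(\partial-s_2)(\partial-s_3)f=0$ for some $s_1,s_2,s_3\in[0,\bar\tau]$, where $\partial=d/dz$. It contains all candidates.

\begin{lemma}\label{blocks}
{\rm(i)} For $g\in\G$ we have $|g_*|+|\D g_*|\le C\|g_*\|\sqrt{k/j}$.

\noindent{\rm(ii)} With probability tending to one, $\sum_ig_*(Z_i)^2\ge ck\|g_*\|^2$ for all $g\in\G$.

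\noindent{\rm(iii)} If $\lambda$ is bounded and $g=f/h\in\G$, then $|f(0)|+|f'(0)|+|f''(0)|\le C\|g_*\|$.
\end{lemma}

\begin{proof}
Divide $[0,z^*]$ into the blocks $\{l\le H\le l+1\}$, $l=0,1,\dots$, and each block into five cells on which $H$ increases by $1/5$. A block has length at most $1/\alpha$, so $h$ varies on it by a factor of at most $e^{\tau/\alpha}$. Each cell therefore takes up at least a fraction $c$ of the length of its block. A cell of block $l$ has probability at least $ce^{-l}$.

Rescale a block to $[0,1]$. Then $f$ solves an equation of the same type with exponents in $[0,\bar\tau/\alpha]$. By Rolle's theorem a nonzero solution has at most two zeros. Solutions depend continuously on the exponents and on the three initial values. By compactness, the initial values and the supremum of $|f|$ are bounded by $C$ times the maximum of $|f|$ over any three points at mutual distance at least $c$.

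Apply this to the points where $|g|$ is smallest in the first, third and fifth cells. If $G_l$ is the supremum of $|g|$ on block $l$, we find that $|g|\ge cG_l$ throughout one of these cells. Consequently
\[
\|g_*\|^2\asymp\sum_le^{-l}G_l^2 .
\]
Hence $|g|\le C\|g_*\|e^{H/2}$ on $[0,z^*]$, and integration gives (i). By Chebyshev's inequality, the probability that some cell holds less than half its expected number of observations is at most $C\sum_le^l/k\le C/j$. This gives (ii). If $\lambda$ is bounded, the first block has length at least $c$ and $h\le C$ on it, so the bound on the initial values gives (iii).
\end{proof}

\begin{lemma}\label{global}
With probability tending to one, all candidates satisfy
\[
\Lambda(g)\le M(g_*)-c\min(R^2,R\sqrt j)+O_p(j),\qquad R=\sqrt k\,\|g_*\|,
\]
where the last term does not depend on the candidate.
\end{lemma}

\begin{proof}
By Lemma \ref{blocks}(i), $|g_*|\le CR/\sqrt j$. So Lemma \ref{blocks}(ii) and the lower bound for $\varphi$ give $\Lambda(g_*)\le M(g_*)-cR^2/(1+R/\sqrt j)$. Next, with $E_i=H(Z_i)-H(z^*)$,
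\[
\Lambda(g)-\Lambda(g_*)=\sum_{Z_i>z^*}\Big\{\log\frac{\tilde h(Z_i)}{h(Z_i)}-\int_{z^*}^{Z_i}\tilde h+E_i\Big\}.
\]
Since $(\log\tilde h)'\le\bar\tau$ and $1-e^{-y}\ge y/(1+y)$, the integral is at least $\tilde h(Z_i)/K_i$, where $K_i=\bar\tau+1/(Z_i-z^*)$. Now use $\log y-y/K_i\le\log K_i$ and $E_i\le h(Z_i)(Z_i-z^*)$. The summand is then at most $\log(\bar\tau/\alpha+1/E_i)+E_i$. Given $Z_i>z^*$, the variable $E_i$ is standard exponential, so this bound is integrable and its sum is $O_p(j)$.
\end{proof}

\subsection{Local coordinates}
We write a candidate as $g=\eta^\top\psi_s$, with $\eta\in\R^3$ and a vector of functions $\psi_s$ adapted to the regime. We also need a basis $\chi_s$ of the span of $1/h$, $e^{sz}/h$ and $ze^{sz}/h$, chosen such that $\chi_\tau=\psi_\tau=:\psi$.

\smallskip\noindent\emph{Rough and light tempering.} Put $w=\mu e^{\tau z}/h\in(0,1)$ and
\[
x=\begin{cases}z+1/\tau&\text{(rough, or light with $\alpha>2\tau$)},\\ z/L&\text{(light with $\alpha=2\tau$)},\\ z-L+1/\tau&\text{(light with $\alpha<2\tau$)}.\end{cases}
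\]
For $b>0$ define $u$ and $v$ by $be^{sz}=\mu e^{\tau z+u+vx}$. Thus $v=L(s-\tau)$ in the second case and $v=s-\tau$ otherwise. Let
\begin{gather*}
\psi_s=\Big(\frac1h,\ \frac w\omega,\ \frac w\omega\,\frac{e^{vx}-1}v\Big)^\top,\qquad
\chi_s=\Big(\frac1h,\ \frac w\omega e^{vx},\ \frac w\omega xe^{vx}\Big)^\top,\\
\eta=\big(a-\alpha,\ \omega(e^u-1),\ \omega e^uv\big)^\top .
\end{gather*}
The function $\kappa(z)=e^{-\lambda(e^{\tau z}-1)}/h(z)$ is decreasing. With $L_1=\max(L,1)$ it satisfies
\begin{equation}\label{kappa}
\kappa\asymp1\ \text{ on }[0,L_1],\qquad\kappa(L_1+y)\le C\exp(-e^{\tau y})\ \text{ for }y\ge0,
\end{equation}
and the same is true of $h\kappa$.

\smallskip\noindent\emph{Strong tempering.} Let $[s_0,\dots,s_l]$ be the divided difference of $s\mapsto e^{sz}$. For nodes in $[0,\bar\tau]$ it lies between $z^l/l!$ and $e^{\bar\tau z}z^l/l!$. Put $v=s-\tau$ and
\begin{gather*}
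\psi_s=\frac\mu h\big(1,\ \mu[0,\tau],\ \mu^2[0,\tau,s]\big)^\top,\qquad
\chi_s=\frac\mu h\big(1,\ \mu[0,s],\ \mu^2[0,s,s]\big)^\top,\\
\eta=\Big(\frac{a+b-\alpha-\mu}\mu,\ \frac{bs-\mu\tau}{\mu^2},\ \frac{bs(s-\tau)}{\mu^3}\Big)^\top .
\end{gather*}
Newton's formula $e^{sz}=1+s[0,\tau]+s(s-\tau)[0,\tau,s]$ shows that $g=\eta^\top\psi_s$. Conversely, for $b>0$,
\begin{equation}\label{invert}
bs=\mu\tau+\mu^2\eta_2,\qquad s-\tau=\frac{\mu^3\eta_3}{bs},\qquad a-\alpha=\mu\eta_1+\frac{\mu(s-\tau)-\mu^2\eta_2}s .
\end{equation}

\begin{lemma}\label{local}
{\rm(i)} $\E\psi(Z)\psi(Z)^\top$ converges to a positive definite matrix $\Sigma$. If $j=o(m)$, then $\|\psi-\psi_*\|\to0$.

\noindent{\rm(ii)} There are functions $\Psi,\Phi\ge1$ with $\|\Psi\Phi\|\le C$ and the following properties. The vectors $\psi_s$, $\chi_s$ and their derivatives in $v$ are bounded by $C\Psi$ for $|v|\le c$, and under strong tempering for all $s\in T$. For small $\eps>0$, a candidate with $|\eta|\le\eps\omega$ has $b>0$ and
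\[
|a-\alpha|+|v|\le C\eps,\qquad|g|\le C\eps\Phi,\qquad(1+g)^{-1}\le C\Phi .
\]
\end{lemma}

\begin{proof}
Consider first rough and light tempering. Let $\pi_n$ be the image under $z\mapsto x$ of the measure
\[
(w/\omega)^2\,\Prob(Z\in dz)=(\mu/\omega)^2e^{(2\tau-\alpha)z}\kappa(z)\,dz .
\]
By \eqref{kappa} and $\lambda=e^{-\tau L}$, the density of $\pi_n$ is at most $Ce^{-5\delta|x|}$ for some $\delta>0$. It is at least $c$ on a fixed interval, and it converges almost everywhere. Under light tempering the limits for $\alpha>2\tau$, $\alpha=2\tau$ and $\alpha<2\tau$ are, with $y=x-1/\tau$,
\[
\frac{\tau^2}\alpha e^{(2\tau-\alpha)y}1_{(y>0)},\qquad\frac\tau2\,1_{(0<x<1)},\qquad\frac{\tau^2e^{(2\tau-\alpha)y-e^{\tau y}}}{\alpha+\tau e^{\tau y}} .
\]
Dominated convergence gives the lower right $2\times2$ block of $\Sigma$.

For the first row, note that $Z$ converges in law, $1/h$ is bounded, $\|\psi\|\le C$, and $\psi$ converges locally uniformly in $z$. Under light tempering its limit is $\phi_0/\alpha$ if $\alpha>2\tau$ and $(1/\alpha,0,0)^\top$ otherwise. Thus $\Sigma$ equals ${\bf I}_0$, $\mathrm{diag}(\alpha^{-2},{\bf I}_1)$ and $\mathrm{diag}(\alpha^{-2},{\bf I}_2)$ in the three light cases. Under rough tempering it is ${\bf I}$ with the second row and column multiplied by $\lambda_\infty$. These are Gram matrices of linearly independent functions, and so are positive definite.

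If $j=o(m)$, then $e^{-H(z^*)}=o(\omega^2)$, so $z^*\to\infty$. Under light tempering it also follows that $\liminf z^*/L\ge1$ if $\alpha=2\tau$, and that $z^*-L\to\infty$ if $\alpha<2\tau$. Dominated convergence now gives $\|\psi-\psi_*\|\to0$.

For (ii) take $\Psi=1+(w/\omega)e^{\delta|x|}$ and $\Phi=1+we^{\delta|x|}$. Then $\Psi\Phi\le1+3(w/\omega)e^{2\delta|x|}$, which has bounded norm. The bounds on $\psi_s$, $\chi_s$ and their derivatives hold for $|v|\le\delta/2$. If $|\eta|\le\eps\omega$, then $|a-\alpha|+|u|+|v|\le C\eps$, and $g=\eta^\top\psi_s$ gives $|g|\le C\eps\Phi$. Finally, $1+g=(1-w)a/\alpha+we^{u+vx}$, so by convexity
\[
(1+g)^{-1}\le(1-w)\alpha/a+we^{-u-vx}\le C\Phi .
\]

Under strong tempering put $E=H(Z)$. Then $\mu Z\le E$, and $\mu Z\to E$ for each fixed value of $E$. The vectors $\psi_s$, $\chi_s$ and their derivatives are bounded by $C(1+\mu z)^3e^{\bar\tau z}\le Ce^{\mu z/8}$. Take $\Psi=\Phi=e^{\mu z/8}$, so that $\|\Psi\Phi\|^2\le2$. Since $H(z^*)\to\infty$, dominated convergence gives
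\begin{equation}\label{laguerre}
\psi_s(Z),\ (\psi_s)_*(Z)\to(1,E,E^2/2)^\top\quad\text{in }L^2,\text{ uniformly in }s\in T .
\end{equation}
This proves (i). Moreover $(\Sigma^{-1})_{33}=1$, because $E^2/2-2E+1$ has norm one and is orthogonal to $1$ and $E$. The rest of (ii) follows from \eqref{invert}, from $|g|\le C|\eta|\Psi$, and from $(1+g)^{-1}\le e^{\tau z}(\alpha+\mu)/(a+b)$.
\end{proof}

\subsection{Consistency}
The next lemma is the source of condition \eqref{lll}.

\begin{lemma}\label{scan}
Under rough or light tempering, put $q_s=(e^{sz}/h)_*/\|(e^{sz}/h)_*\|$ and $z_0=\min(L_1,z^*)$. For an interval $J\subset[0,\bar\tau]$ let $V(J)=\int_J\min(z_0,|2s-\alpha|^{-1})\,ds$. Then
\[
\Prob\Big(\sup_{s\in J}|M(q_s)|>y\sqrt k\Big)\le C(1+V(J))e^{-cy^2},\qquad0<y\le\sqrt j .
\]
\end{lemma}

\begin{proof}
Let $d=2s-\alpha$ and consider the probability density proportional to $e^{dz}\kappa(z)$ on $[0,z^*]$. If $\bar z$ is its mean, then $\partial_sq_s=(z-\bar z)q_s$, so $\|\partial_sq_s\|^2$ is its variance. For $d<0$ this law is stochastically smaller than the exponential law with rate $|d|$, and the variance is at most $2/d^2$.

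For any $d$ put $W=\int_0^{z_0}e^{dz}dz$. As $z_0\ge1$, we have $W\ge ce^{dz_0}$. By \eqref{kappa} the normalizing constant is at least $cW$. In $\int_0^{z^*}(z-z_0)^2e^{dz}\kappa\,dz$, the range $z>z_0$ contributes at most $Ce^{dz_0}\le CW$. The range $z\le z_0$ contributes at most $Cz_0^2W$, and at most $CW/d^2$ if $d>0$. Altogether,
\[
\|\partial_sq_s\|\le C\min(z_0,|d|^{-1}).
\]

Split $J$ into at most $C(1+V(J))$ intervals on each of which $\int\|\partial_sq_s\|ds\le1$. On such an interval, with endpoint $s_0$,
\[
\sup_s|M(q_s)|\le|M(q_{s_0})|+\int|M(\partial_sq_s)|\,ds .
\]
The right side is at most twice a weighted average of variables $|M(g_*)|$ with $g\in\G$ and $\|g_*\|=1$. For such $g$, Lemma \ref{blocks}(i), \eqref{iso} and the inequality $e^y\le1+y+y^2$ for $|y|\le1$ give
\[
\E\exp\big(\theta|M(g_*)|/\sqrt k\big)\le2e^{\theta^2},\qquad0\le\theta\le c\sqrt j .
\]
By Jensen's inequality the average obeys the same bound. Markov's inequality, with $\theta$ a small multiple of $y$, and a union bound complete the proof.
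\end{proof}

Consider rough or light tempering. For a candidate we have $(\partial-\tau)(\partial-s)(gh)=\tau s(a-\alpha)$. Hence Lemma \ref{blocks}(iii) gives
\begin{equation}\label{abound}
|a-\alpha|\le C\|g_*\| .
\end{equation}
Now $g=(a-\alpha)/h+be^{sz}/h-w$ and $\|w\|\le C\omega$. By the triangle inequality, $g_*$ is a combination of $q_0$, $q_s$ and $q_\tau$ with coefficients bounded by $C(\|g_*\|+\omega)$. Thus
\begin{equation}\label{Mbound}
|M(g_*)|\le C(R+\sqrt m)\,k^{-1/2}\big(|M(q_0)|+|M(q_s)|+|M(q_\tau)|\big).
\end{equation}
Since $z_0\le z^*\le\alpha^{-1}\log k$, we have $V(T)\le C\log\log k$, and $V(T)\le C$ if $\alpha/2\notin T$. Under the assumptions of Theorem \ref{main} we can therefore choose $j=o(m)$ with $j/\log(2+V(T))\to\infty$. Lemma \ref{scan} then gives, uniformly over the candidates,
\begin{equation}\label{Msmall}
|M(g_*)|\le(R+\sqrt m)\,o_p(\sqrt j).
\end{equation}

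Under strong tempering take any $j\to\infty$ with $j=o(m)$. By \eqref{laguerre}, $|\eta|\le C\|g_*\|$. Integrating the derivative in $s$ and using \eqref{iso} and Lemma \ref{local}(ii), we get $\E\sup_{s\in T}|M((\psi_s)_*)|\le C\sqrt k$. So \eqref{Msmall} holds here too.

Fix $\eps>0$. By Lemma \ref{global} and \eqref{Msmall}, with probability tending to one every candidate with $R\ge\eps\sqrt m$ has $\Lambda(g)\le-cR\sqrt j<0$. As $\Lambda(\hat g)\ge\Lambda(0)=0$, it follows that $\|\hat g_*\|=o_p(\omega)$. We claim that
\begin{equation}\label{cons}
\hat\eta=o_p(\omega).
\end{equation}
Under strong tempering this follows from $|\eta|\le C\|g_*\|$. Otherwise \eqref{abound} gives $\hat\alpha-\alpha=o_p(\omega)$, and hence $\|(\hat be^{\hat\tau z}/h-w)_*\|=o_p(\omega)$. Since $\|w_*\|\ge c\omega$, we have $\hat b>0$ with probability tending to one, and
\[
\int_{z\le z^*}(e^{\hat u+\hat vx}-1)^2\,d\pi_n\to_p0 .
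\]
The domain of integration contains a fixed interval on which the density of $\pi_n$ is at least $c$. The monotone function $e^{\hat u+\hat vx}$ must therefore tend to one in probability at each interior point of that interval. Thus $\hat u,\hat v\to_p0$, and \eqref{cons} follows.

For the last assertion of Theorem \ref{main}, replace $T$ by $T_n=\{s:|v|\le\eps_0\}$. Here $\eps_0$ is so small that $T_n\subset T$, and that $\alpha/2\notin T_n$ if $\alpha\ne2\tau$. Then $V(T_n)\le C$, where for $\alpha=2\tau$ we use $z_0\le L$. So $m\to\infty$ suffices for \eqref{cons} to hold for the maximizer over $[0,\infty)^2\times T_n$. This maximizer is an interior point with probability tending to one, and the remainder of the proof applies to it.

\subsection{Asymptotic normality in the exact model}
By \eqref{cons} and Lemma \ref{local}(ii), the maximizer is interior with probability tending to one. The likelihood equations state that $\sum_i\{f(Z_i)/\tilde h(Z_i)-\int_0^{Z_i}f\}=0$ at the fitted $\tilde h$, for $f=1$, $e^{\hat\tau z}$ and $ze^{\hat\tau z}$. Since $\hat g=\psi_{\hat\tau}^\top\hat\eta$, they can be written as
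\begin{equation}\label{score}
\frac{M(\chi_{\hat\tau})}{\sqrt k}=\Big\{\frac1k\sum_i\frac{\chi_{\hat\tau}\psi_{\hat\tau}^\top}{1+\hat g}(Z_i)\Big\}\sqrt k\,\hat\eta .
\end{equation}
For $|\eta|\le\eps\omega$, Lemma \ref{local}(ii) gives $|\chi_s\psi_s^\top/(1+g)-\psi\psi^\top|\le C\eps\Psi^2\Phi^2$. With \eqref{iso} it also gives
\[
\E\sup_{|v|\le C\eps}|M(\chi_s-\psi)|\le\int_{|v|\le C\eps}\E|M(\partial_v\chi_s)|\,dv\le C\eps\sqrt k .
\]
As $\eps$ is arbitrary, the left side of \eqref{score} is $k^{-1/2}M(\psi)+o_p(1)$, and the matrix in braces is $k^{-1}\sum_i\psi\psi^\top(Z_i)+o_p(1)$.

In both expressions we may replace $\psi$ by $\psi_*$, by Lemma \ref{local}(i). The components of $\psi$ lie in $\G$, so $|\psi_*|+|\D\psi_*|=o(\sqrt k)$ uniformly. Chebyshev's inequality and Lindeberg's theorem now yield
\begin{equation}\label{linear}
\sqrt k\,\hat\eta=\Sigma^{-1}k^{-1/2}M(\psi)+o_p(1)\to_d\mathcal N_3(0,\Sigma^{-1}).
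\end{equation}

In the same way $M(\psi_{\hat\tau}-\psi)=o_p(\sqrt k)$. For $|\eta|\le\eps\omega$ we also have
\[
|\varphi(g)-g^2/2|\le|g|^3\max\{1,(1+g)^{-1}\}\le C\eps|\eta|^2\Psi^2\Phi^2 .
\]
Hence \eqref{LR} and \eqref{linear} give
\begin{equation}\label{chi}
2\Lambda(\hat g)=k\,\hat\eta^\top\Sigma\hat\eta+o_p(1)\to_d\chi_3^2 .
\end{equation}

\subsection{Proof of Theorem \ref{main} and Corollary \ref{wilks}}\label{slow}
The true hazard rate \eqref{truehaz} is $(1+g_0)h$ with $g_0(z)=-A(te^z)/h(z)$. We have $\sup|g_0|\to0$. By Potter's bound, $|A(te^z)|\le2|A(t)|e^{\alpha z/4}$ for $z\ge0$. Also $\E e^{3\alpha Z/4}\le4$, since $h\ge\alpha$.

\smallskip\noindent\emph{Parts a) and b).} Put $g_1=-e^{\rho z}/h$. The bounds above and the locally uniform convergence in $(\mathcal A)$ give $\|\sqrt kg_0-\nu g_1\|\to0$. In the exact model, therefore,
\[
\Lambda(g_0)=\nu k^{-1/2}M(g_1)-\tfrac12\nu^2\|g_1\|^2+o_p(1).
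\]
As $|\D g_1|\le(1+H)/\alpha$, the variable $k^{-1/2}M(g_1)$ is asymptotically normal. So the true model is contiguous to the exact one, whatever the size of $m$.

For $m\to\infty$, Lindeberg's theorem applies jointly to $M(g_1)$ and $M(\psi_*)$. By \eqref{iso}, \eqref{linear} and Le Cam's third lemma \cite[Example 6.7]{vdV}, in the true model
\[
\sqrt k\,\hat\eta\to_d\mathcal N_3(\nu\Sigma^{-1}{\bf c},\Sigma^{-1}),\qquad{\bf c}=\lim\E\,\psi(Z)g_1(Z).
\]
The limit ${\bf c}$ is found in the same way as the first row of $\Sigma$. Under rough tempering it is ${\bf b}$ with the second entry multiplied by $\lambda_\infty$. Under light tempering it is ${\bf b}_0$ if $\alpha>2\tau$, and $(-1/\{\alpha(\alpha-\rho)\},0,0)^\top$ otherwise.

It remains to return to the original parameters. We have
\[
\sqrt k\,\hat\eta=\big(\sqrt k(\hat\alpha-\alpha),\sqrt m\,\hat u,\sqrt m\,\hat v\big)^\top+o_p(1),\qquad
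\hat\lambda\hat\tau e^{\hat\tau z}=\lambda\tau e^{\tau z+\hat u+\hat vx}.
\]
If $x=z+1/\tau$, setting $z=0$ gives $\log(\hat\lambda/\lambda)=\hat u+O(\hat v^2)$. If $x=z/L$, it gives $\log(\hat\lambda/\lambda)=\hat u+O(|\hat v|/L)$. If $x=z-L+1/\tau$, setting $z=L$ gives $\hat\tau\log(\hat\beta/\beta)=\hat u+O(\hat v^2)$. This proves a) and b).

\smallskip\noindent\emph{Part c).} In the exact model, \eqref{invert}, \eqref{linear} and $\hat\lambda=\hat b/\hat\tau$ give
\begin{equation}\label{strong}
\sqrt m\,\big(\hat\alpha-\alpha,\ \hat\lambda-\lambda,\ \lambda(\hat\tau-\tau)\big)=(\tau,-2,\tau)\sqrt k\,\hat\eta_3+o_p(1),
\end{equation}
and $\sqrt k\,\hat\eta_3\to_d\mathcal N(0,1)$. The true model need not be contiguous to this exact model, so we compare it with another one.

Let $B_l=B^{(l)}(\log t)=(\rho^l+o(1))A(t)$ for $l=0,1,2$. Define $h^\circ(z)=\alpha^\circ+\mu^\circ e^{\tau^\circ z}$ by
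\[
\tau^\circ=\frac{\mu\tau^2-B_2}{\mu\tau-B_1},\qquad\mu^\circ=\frac{\mu\tau-B_1}{\tau^\circ},\qquad\alpha^\circ=\alpha+\mu-B_0-\mu^\circ ,
\]
and put $\lambda^\circ=\mu^\circ/\tau^\circ$. A first order expansion gives
\begin{equation}\label{shift}
\big(\alpha^\circ-\alpha,\ \lambda^\circ-\lambda,\ \lambda(\tau^\circ-\tau)\big)=A(t)\Big\{\Big(-(1-r)^2,\ \frac{r(2r-3)}\tau,\ r(1-r)\Big)+o(1)\Big\}.
\end{equation}
The difference $\Delta=(1+g_0)h-h^\circ$ satisfies $\Delta(0)=\Delta'(0)=0$ and
\[
\Delta''(z)=\mu\tau^2(e^{\tau z}-e^{\tau^\circ z})+B_2e^{\tau^\circ z}-B''(\log t+z).
\]
By $(\mathcal A')$, $B''(\log t+z)=(\rho^2+o(1))A(t)\{1+O(ze^{Cz})\}$ uniformly in $z\ge0$. Together with \eqref{shift} this gives $|\Delta''(z)|\le|A(t)|(o(1)+Cz)e^{Cz}$, and hence
\[
|\Delta(z)|\le|A(t)|\,z^2(o(1)+Cz)e^{Cz}.
\]
Both hazard rates exceed $\mu/2$. By \eqref{KL}, applied with $h^\circ$ in place of $h$, the divergence between the two laws of the sample is $o(kA(t)^2\mu^{-6})=o(1)$. By Pinsker's inequality their total variation distance tends to zero. So the limit law in \eqref{strong} holds in the true model with centering $(\alpha^\circ,\lambda^\circ,\tau^\circ)$. Adding \eqref{shift} proves c).

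\smallskip\noindent\emph{Corollary \ref{wilks}.} By \eqref{KL} and Potter's bound, the divergence between the exact and the true model is at most $CkA(t)^2/(\alpha+\mu)^2\to0$. So \eqref{chi} holds in the true model. \qed

\subsection{Proof of Theorem \ref{sharp}}
We use the standard entropy inequality
\begin{equation}\label{entropy}
P(\mathcal E)\log\{1/Q(\mathcal E)\}\le\KL(P,Q)+\log2 ,
\end{equation}
valid for every event $\mathcal E$.

\smallskip\noindent\emph{Part a).} If $\KL(P,Q)$ is bounded, \eqref{entropy} rules out events with $P(\mathcal E)\to1$ and $Q(\mathcal E)\to0$. An estimator that is consistent under both sequences would provide such events. So it suffices to bound the divergence.

Under light tempering, doubling $\lambda$ corresponds to $g=w$, and \eqref{KL} gives $\KL\le k\|w\|^2\le Cm$. Under strong tempering take $a=\alpha+1$, $b=\mu-1$, $\tau'=s=\tau\mu/(\mu-1)$ and $\lambda'=b/s$. Then $\eta_1=\eta_2=0$, $\eta_3=O(\mu^{-3})$ and $(1+g)^{-1}\le e^{\tau z}\le\Phi$. Hence $\KL\le Ck\mu^{-6}\le Cm$.

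\smallskip\noindent\emph{Part b).} By the contiguity shown in Section \ref{slow}, we may work in the exact model, whose sample law we denote by $P$. Put $N=\lfloor0.1\log\log k\rfloor$, so that $m=o(\log N)$. Choose $j\to\infty$ with $j=o(\log N)$, and fix $\eps>0$. Lemmas \ref{global} and \ref{scan} and inequality \eqref{Mbound} do not require $j=o(m)$, and $V$ is bounded on intervals where $|2s-\alpha|\ge\eps$. Hence the candidates with $|2s-\alpha|\ge\eps$ satisfy
\[
\sup\Lambda(g)\le O_p(j+\sqrt m)=o_p(\log N).
\]
It remains to show that $\Lambda(\hat g)\ge c\log N$ with probability tending to one.

Let $Q$ be the law of the sample under the constant hazard rate $\alpha$, which corresponds to $g=-w$. By \eqref{KL}, and \eqref{kappa} for $h\kappa$,
\[
\KL(P,Q)=k\,\E\varphi(-w(Z))\le k\alpha^{-1}\E(w^2h)(Z)\le Cm .
\]
It follows from \eqref{LR} that $\Lambda(-w)=O_p(\sqrt m+m)=o_p(\log N)$. Let $\Lambda_0=\Lambda(\hat g)-\Lambda(-w)$ be the maximal log-likelihood ratio against $Q$. By \eqref{entropy} it suffices to prove
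\begin{equation}\label{goal}
Q(\Lambda_0<c\log N)\le N^{-c}.
\end{equation}

From now on $\E$, $\|\cdot\|$, $\D$ and $M$ refer to the hazard rate $\alpha$. For $N<l\le2N$ let
\[
d_l=4^{-l}\ge(\log k)^{-1/3},\qquad f_l(z)=\sqrt{d_l}\,e^{(1-d_l)\alpha z/2}.
\]
Then $\|f_l\|=1$, and $\E f_l(Z)f_{l'}(Z)=2\sqrt{d_ld_{l'}}/(d_l+d_{l'})\le4/5$ for $l\ne l'$. The truncations $\bar f_l=f_l1_{(\alpha z\le0.1\log k)}$ satisfy
\[
\|f_l-\bar f_l\|^2\le e^{-\sqrt{\log k}},\qquad|\bar f_l|+|\D\bar f_l|\le Ck^{1/20}.
\]
By the inequalities of Markov and Chebyshev, outside an event of probability $o(1/N)$ we have, for all $l$,
\[
\sum_if_l(Z_i)^2\le2k,\qquad|M(f_l-\bar f_l)|\le\sqrt k .
\]

Yurinskii's coupling \cite[Chapter 10, Theorem 10]{Po} states the following. If $Y_i$ are independent centered vectors in $\R^N$ and $\gamma=N\sum_i\E|Y_i|^3$, then there is a centered Gaussian vector $\Gamma$ with the covariance of $\sum_iY_i$ such that $|\sum_iY_i-\Gamma|>3$ has probability at most $C\gamma(1+|\log\gamma|/N)$. We apply it to $Y_i=k^{-1/2}(\D\bar f_l(Z_i))_l$. Here $\gamma\le CN^{5/2}k^{-7/20}$, so this probability is $o(1/N)$.

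By \eqref{iso}, $\E\Gamma_l^2\le1$ and $\E(\Gamma_l-\Gamma_{l'})^2\ge1/3$ for $l\ne l'$. Sudakov's inequality gives $\E\max_l\Gamma_l\ge c\sqrt{\log N}$. By Gaussian concentration, $\max_l\Gamma_l$ falls more than $y$ below its mean with probability at most $e^{-y^2/2}$; see \cite[Theorems 13.4 and 5.8]{BLM}. Therefore, outside an event of probability $N^{-c}$,
\[
\Xi:=\max_lk^{-1/2}M(f_l)\ge c\sqrt{\log N}.
\]
For the maximizing $l$, the hazard rate $\alpha\{1+\Xi f_l/(2\sqrt k)\}$ is a candidate, because $(1-d_l)\alpha/2\in T$. Since $\varphi(y)\le y^2/2$ for $y\ge0$, \eqref{LR} shows that its log-likelihood ratio against $Q$ is at least $\Xi^2/2-\Xi^2/4\ge c\log N$. This proves \eqref{goal}. \qed

\end{document}
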